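# Certified Algorithmic Recourse: Untested Actions under Hidden Confounding and Self-Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A recourse recommendation is useful only if its chance of success can be trusted. Plečko, Wang and Bareinboim (2026) proposed learning this chance by observing individuals again after they act, in a model where part of the latent state is redrawn between attempts. Their methods exclude hidden confounding and self-selection on latent variables, and they extrapolate beyond the tested data through a copula assumption. We determine what can be learned when these restrictions are replaced by a bound, of any size, on the latent differences between groups. With one follow-up per participant, an untested action is never identified in a model with non-degenerate resampling. With two follow-ups, the width of the identified set equals, up to constants, an explicit functional of the data that we call the *recourse distance*. The action is therefore identified exactly when this distance is zero, however strong the confounding. A penalized version of the distance gives the optimal length of a valid confidence interval at every such model and every sample size. The constants do not depend on the outcome space or on the number of actions or groups. Resampling is essential: for exact counterfactuals, approximating the width within any factor is NP-hard. We also give a necessary and sufficient identification criterion for the original unconfounded problem with finite variables.

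## 1 Introduction

Automated systems decide who receives a loan, a place at a university, or a medical procedure. People who are turned down increasingly expect advice on how to succeed next time, which is the subject of *algorithmic recourse* (Wachter et al., 2017; Ustun et al., 2019). Such advice is a causal claim, and in general it cannot be guaranteed without knowing the structural equations (Karimi et al., 2020).

Plečko, Wang and Bareinboim (2026), henceforth PWB, suggested that an institution learn from the people who follow its advice. They defined *recourse learning* as the task of inferring the effect of an action from follow-up data on a collection of tested actions. Two obstacles arise. Each person can be offered only a few actions, and the people who try different actions differ in ways that the institution cannot see. The following variant of their running example shows how repetition helps with both.

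**Example 1 (Exam Repetition).** Students who failed an exam are grouped by the number $k$ of weekly office hours they attended. A pilot programme can ask volunteers in group $k$ to attend $k$ or $k+1$ hours. We want the pass rate of group 0 under two hours, which was never tried. In group 1, 60% passed under two hours. This figure need not transfer, because the groups differ in ability and in who volunteers.

Suppose now that volunteers sit the exam twice, and let $p$ be a student's own pass probability under two hours. If 36% of group 1 pass both times, then $Ep=0.6$ and $Ep^2=0.36$, so $p=0.6$ for every student. Any group made of the same kinds of students, in whatever proportions, then passes at 60%.

If more than 36% pass twice, $p$ varies and the proportions matter. However, the repeated sittings may show that $p$ equals the student's probability of reaching some lower mark under one hour. That probability can be measured in group 0. ∎

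The example suggests three observations.

1. Two attempts reveal the variance of a quantity that is never observed, namely an individual's expected outcome.
2. When a contrast between expected outcomes has variance zero, it takes the same value for every individual. Hidden selection cannot change it.
3. Contrasts established in different groups can be added, linking an untested action to tested ones.

Our main result is that, up to constant factors, these three steps extract all the information in the data.

### 1.1 Relationship to Previous Literature

**Causal Algorithmic Recourse.** Karimi et al. (2020) obtain individual recommendations under additive noise. PWB allow latent variables to be resampled. They either couple the conditional quantiles of two attempts by Frank's copula, or regress on recourse data for the action of interest. They work with Markovian models and leave participation that depends on latent variables to future work. Later papers address ambiguity in the graph (Li et al., 2026) and performative effects (Avasarala et al., 2026). We know of no earlier necessary and sufficient condition for recourse learning.

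**Sensitivity Analysis and Proxies.** Bounding a bias by the product of a selection term and an outcome term is standard (Chernozhukov et al., 2022; Huang, 2024), and our upper bound uses the same Cauchy–Schwarz step. Measuring latent variance by retesting goes back to Spearman (1904). Matching individual expected scores across tests is the idea of equity in test equating (Lord, 1980). Point identification under confounding is usually obtained by assuming completeness (Miao et al., 2018), rank similarity (Chernozhukov and Hansen, 2005), or low rank (Agarwal et al., 2020). Completeness is known to be untestable (Canay et al., 2013). Our criterion is a property of the observed distribution, and we prove a matching converse.

**Covariance Completion.** Positive semidefinite completion was studied by Grone et al. (1984), and for fragments of curves by Descary and Panaretos (2019), Delaigle et al. (2021), and Waghmare and Panaretos (2022). The last paper characterizes uniqueness on chains of intervals through exact linear prediction, and is the closest precedent for our criterion. In that literature all fragments come from one population, and any covariance is admissible. Here each group has its own latent distribution, the pattern of tested actions is arbitrary, and the latent objects must be probability distributions.

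**Optimal Confidence Intervals.** We follow the modulus-of-continuity approach to linear functionals over convex classes (Donoho and Liu, 1991; Cai and Low, 2004). The rate $n^{-1/4}$ below has the same source as in Li (1989): a squared norm must be estimated near zero.

Our contributions are as follows.

1. We define the recourse distance and prove that it determines the width of the identified set up to dimension-free constants (Thm. 1). This holds under hidden confounding and latent self-selection, without stability between the pre- and post-recourse worlds.
2. We determine the optimal length of a confidence interval at each model and sample size (Thm. 2, Alg. 1).
3. We show that both the second follow-up and the resampling are needed (Props. 1 and 2).
4. We characterize recourse learning in the setting of PWB, for finite variables and non-degenerate resampling (Thm. 3).

All proofs are in the appendices.

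## 2 Preliminaries

A structural causal model (SCM) generates observed variables by $V_i\leftarrow f_i(\mathrm{Pa}_i,U_i)$. A known classifier $\widehat Y$ makes the decision. We recall the following from PWB.

**Definition 1 (Recourse SCM).** A recourse SCM adds an action $do(R=r)$ and a law $P(u^*\mid u)$ for the post-recourse latent variables. The post-recourse variables $V_r^*$ solve the intervened equations at $U^*$. The model is *Markovian* if the pairs $(U_i,U_i^*)$ are independent across $i$.

**Definition 2 (Post-Recourse Stability).** Split each $U_i$ into a fixed and a variable part. Post-recourse stability (PRS) holds if non-descendants of $R$ keep their latent variables, while descendants keep the fixed part and redraw the variable part from its original conditional law.

Throughout, a redrawn part is conditionally independent of earlier draws given the fixed part, and the split does not depend on the action. We assume PRS and the Markov property only in Sec. 3.5.

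### 2.1 Hidden Confounding and Self-Selection

Let $\mathcal A$ be a countable set of actions. Let the post-recourse outcome $W$ take values in a standard Borel space $\mathcal W$, and write $\widehat Y(a,w)$ for the decision.

**Definition 3 (Response Type).** An individual's response type is the family $\xi=(\xi_a)_{a\in\mathcal A}$, where $\xi_a$ is the law of $W$ under action $a$ given the fixed part of $U^*$.

Participants are divided into *cohorts* $k=0,\dots,K$ by their pre-recourse record, with $K\ge1$. The cohort label is the part of the record that we count as data. If $V$ has finitely many values, each value may be its own cohort. Cohort $k$ is tested on a *menu* $A_k\subseteq\mathcal A$, with known assignment probabilities $\pi_k(a)>0$. We take $\mathcal A=\bigcup_kA_k$.

Let $\nu_k$ be the law of $\xi$ among the participants of cohort $k$, and call $\nu=(\nu_0,\dots,\nu_K)$ a *model*. These laws may differ because of confounding, selection on rejection, or enrolment that depends on latent traits. Every model arises from a recourse SCM: take $\xi$ as the fixed part of $U^*$ and a uniform variable as the redrawn part.

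The target is the success probability of an action $a^*$ in cohort 0,
$$\theta=E_{\nu_0}\big[\xi_{a^*}\{w:\widehat Y(a^*,w)=1\}\big].$$
The action is *untested* if $a^*\notin A_0$. Other cohorts are informative only if the types found in cohort 0 also occur in them.

**Definition 4 (Latent Overlap).** For $0<\gamma<\infty$, the class $\mathfrak M_\gamma$ consists of all models with $\chi^2(\nu_0\|\nu_k)\le\gamma^2$ for $k=1,\dots,K$.

A bound $\nu_0\le\Gamma\nu_k$ implies this condition with $\gamma^2=\Gamma-1$. Our lower bounds concern models in which resampling is non-degenerate.

**Definition 5 (Regular Model).** Fix probability measures $\lambda_a$ on $\mathcal W$ and $\kappa\ge1$. A model is $\kappa$-regular if, almost surely in every cohort, each $\xi_a$ has a $\lambda_a$-density $\xi(a,w)\in[1/\kappa,\kappa]$.

For a pass/fail outcome, this says that individual pass probabilities stay away from 0 and 1. For a regular model we write
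$$\gamma_0^2=\max_k\chi^2(\nu_0\|\nu_k),\qquad \epsilon=\frac{\gamma^2-\gamma_0^2}{1+\gamma^2},\qquad q=\lambda_{a^*}\{w:\widehat Y(a^*,w)=1\},$$
and we assume $0<q<1$, since otherwise the decision is constant.

### 2.2 One Follow-Up Is Not Enough

The *identified set* is the set of values of $\theta$ over all models in $\mathfrak M_\gamma$ that generate the observed distributions. It is an interval, because $\mathfrak M_\gamma$ is convex and both the data and the target are linear in $\nu$.

**Proposition 1 (One Follow-Up).** *Let the true model be $\kappa$-regular with $\gamma_0<\gamma$, and let $a^*\notin A_0$. If each participant is observed once after recourse, the identified set has length at least $\epsilon q(1-q)/\kappa$.*

This holds even if every other cohort tests $a^*$ and all of them report the same success rate.

## 3 Learning Untested Recourse Actions

### 3.1 Building Blocks

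**Definition 6 (Retest Data).** A participant in cohort $k$ is sampled as follows.

- (S1) Draw $\xi\sim\nu_k$.
- (S2) Independently draw two actions $A,A'\sim\pi_k$.
- (S3) Given these, independently draw $W\sim\xi_A$ and $W'\sim\xi_{A'}$.

We observe $(A,W,A',W')$, whose law is denoted $P_k$.

Step (S3) excludes carry-over between the two follow-ups. It places no restriction on their relation to the original attempt. The space $\mathcal W$ may contain a value meaning "did not implement the action", so implementation may also depend on the redrawn part of $U^*$. In that case $\theta$ is the probability of implementing and succeeding.

A *score* is a bounded measurable function $f(a,w)$ that vanishes for all but finitely many $a$. Let $\mathcal F_k$ be the space of scores supported on $A_k$. Put
$$\xi(f)=\sum_a\int f(a,w)\,\xi_a(dw),\qquad m_k(f)=E_{\nu_k}\xi(f),\qquad\sigma_k^2(f)=\mathrm{Var}_{\nu_k}\xi(f).$$
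Then $\theta=m_0(f^*)$, where $f^*(a,w)=\mathbb 1(a=a^*)\widehat Y(a,w)$. For $f\in\mathcal F_k$, conditioning on $\xi$ gives
$$m_k(f)=E_{P_k}\frac{f(A,W)}{\pi_k(A)},\qquad\sigma_k^2(f)=\mathrm{Cov}_{P_k}\Big(\frac{f(A,W)}{\pi_k(A)},\frac{f(A',W')}{\pi_k(A')}\Big).\tag{1}$$

**Definition 7 (Recourse Distance).**
$$\Delta=\inf\Big\{\sum_{k=1}^K\sigma_k(f_k)\;:\;f^*=f_0+f_1+\dots+f_K,\ \ f_k\in\mathcal F_k\Big\}.$$

The piece $f_0$ is free, since it is measured in the target cohort. Every other piece is measured elsewhere and is charged for how much it varies between individuals. By Eq. (1), $\Delta$ is a functional of the observed distributions.

### 3.2 Non-Parametric Inference Under Hidden Selection – Identification

Let $\Theta_\gamma$ be the identified set for retest data, and $|\Theta_\gamma|$ its length.

**Theorem 1 (Width of the Identified Set).** *For every model in $\mathfrak M_\gamma$ we have $|\Theta_\gamma|\le2\gamma\Delta$. If the model is $\kappa$-regular and $\gamma_0<\gamma$, then*
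$$\frac{\epsilon}{20\kappa^2}\,\Delta\;\le\;|\Theta_\gamma|\;\le\;2\gamma\,\Delta .$$
*In particular, at such a model $\theta$ is identified if and only if $\Delta=0$.*

The criterion does not involve $\gamma$. When $\Delta=0$, no finite amount of confounding or self-selection can change the answer. When $\Delta>0$, any slack in the overlap bound destroys identification. The proof applies to any score in place of $f^*$, so it also characterizes when the whole post-recourse distribution is identified.

The upper bound is short. The converse has to produce other response types that are still probability distributions, reproduce every observed joint law, and satisfy all $K$ overlap constraints. We obtain them from a dual solution of Def. 7, by removing variance in one direction from each cohort and reintroducing it as a hidden confounder.

The guarantee extends to individuals within a cohort. Suppose the full record $V$ is retained in cohort 0, and (S2)–(S3) hold conditionally on it. Let $p(V)=E[\xi(f^*)\mid V]$. Any decomposition in Def. 7 gives the observable predictor
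$$\tilde p(V)=E\big[f_0(A,W)/\pi_0(A)\mid V\big]+\sum_{k\ge1}m_k(f_k),$$
and we show that
$$E|p(V)-\tilde p(V)|\le\sqrt{1+\gamma^2}\,\sum_{k\ge1}\sigma_k(f_k).\tag{2}$$
Thus $\Delta=0$ identifies the record-specific success probability for almost every participant in the cohort.

### 3.3 Non-Parametric Inference Under Hidden Selection – Finite Samples

Suppose cohort $k$ has $n_k\ge2$ independent participants. Define
$$\|f\|_k^2=\sum_{a\in A_k}\frac{\mathrm{Var}_{\lambda_a}f(a,\cdot)}{\pi_k(a)},\qquad\|g\|_{L^1}=\sum_a\int|g(a,w)|\,\lambda_a(dw).$$

**Definition 8 (Penalized Recourse Distance).**
$$\Delta_n=\inf\Big\{\kappa\|g\|_{L^1}+\frac{\|f_0\|_0}{\sqrt{n_0}}+\sum_{k\ge1}\sigma_k(f_k)+\Big(\sum_{k\ge1}\big(n_k^{-1/4}\|f_k\|_k\big)^{4/3}\Big)^{3/4}\Big\},$$
where the infimum is over $f^*=g+f_0+\dots+f_K$, with $g$ a score and $f_k\in\mathcal F_k$.

Let $\mathfrak M_{\gamma,\kappa}$ consist of the models in $\mathfrak M_\gamma$ whose types have densities at most $2\kappa$. For binary outcomes and uniform $\lambda_a$, this is all of $\mathfrak M_\gamma$. Call an interval *valid* if it covers $\theta$ with probability at least $1-\alpha$ throughout $\mathfrak M_{\gamma,\kappa}$. Let $L_n(\nu)$ be the infimum of the expected length at $\nu$ over all valid intervals.

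> **Algorithm 1: Inference from Retest Data**
>
> **Inputs:** retest data, $\gamma,\kappa,\alpha$, a decomposition $f^*=g+\sum_kf_k$, and weights $w_k>0$. The decomposition and weights are chosen independently of the data.
>
> 1. For each $k\ge0$, center $f_k(a,\cdot)$ under $\lambda_a$ to obtain $\bar f_k$. Set $c_k=\sum_a\int f_k\,d\lambda_a$ and $u_k=2\kappa\|f_k\|_k^2$.
> 2. For each participant, compute $Z=\bar f_k(A,W)/\pi_k(A)$ and $Z'=\bar f_k(A',W')/\pi_k(A')$. Let $\bar Z_k$ be the sample mean of $Z$, and $S_k$ the unbiased sample covariance of $(Z,Z')$.
> 3. Set $\hat\theta=\sum_{k\ge0}(c_k+\bar Z_k)$ and $\hat b=\frac\gamma2\sum_{k\ge1}(w_k+S_k/w_k)$.
> 4. Set $s_1^2=\sum_{k\ge0}u_k/n_k$ and $s_2^2=2\gamma^2\sum_{k\ge1}u_k^2/(n_kw_k^2)$. Omit cohorts with $u_k=0$ from $\hat b$ and $s_2$.
>
> **Output:** $\hat\theta\pm\big[\max(\hat b,0)+2\kappa\|g\|_{L^1}+\sqrt{2/\alpha}\,(s_1+s_2)\big]$.

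**Theorem 2 (Optimal Length at Every Model).** *Let $0<\alpha\le1/4$. There is a constant $C=C(\kappa,\gamma,\alpha)$ such that the following hold.*

*(a) Alg. 1 is valid for every choice of decomposition and weights.*

*(b) At every $\kappa$-regular model with $\gamma_0<\gamma$, and for all sample sizes,*
$$\frac{\epsilon}{120\kappa^2}\,\Delta_n\;\le\;L_n(\nu)\;\le\;C\Delta_n .$$

*(c) Suppose $N=|\mathcal A||\mathcal W|$ is finite. The inputs can be chosen by a second-order cone program on an independent pilot sample of the same size, so that the expected length is at most $CKN^{3/2}\Delta_n$ at every model in $\mathfrak M_{\gamma,\kappa}$.*

The upper bound in (b) uses inputs suited to $\nu$. A poor choice lengthens the interval but does not affect coverage. Part (c) gives one procedure for all models, at a dimension-dependent price.

Coverage does not need the density bound either. With $g=0$ and
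$$u_k=\sum_a\pi_k(a)^{-1}\sup_w\bar f_k(a,w)^2,\tag{3}$$
the output covers $\theta$ throughout $\mathfrak M_\gamma$. An institution can therefore divide $\alpha$ among candidate actions and recommend the cheapest one whose lower limit reaches the required success probability.

**Corollary 1 (Three Regimes).** *Let $\mathcal A$ and $\mathcal W$ be finite, let $n_k=n\to\infty$, and fix a regular model with $\gamma_0<\gamma$. Then $\Delta=0$ if and only if $f^*\in\mathcal F_0+\sum_{k\ge1}\{f\in\mathcal F_k:\sigma_k(f)=0\}$. Moreover,*
$$L_n(\nu)\asymp\begin{cases}n^{-1/2}&\text{if }a^*\in A_0,\\ n^{-1/4}&\text{if }a^*\notin A_0\text{ and }\Delta=0,\\ 1&\text{if }\Delta>0.\end{cases}$$

### 3.4 Resampling Is Necessary

For finite regular models, Gaussian elimination decides identification, and a convex program approximates the width. Both conclusions fail, unless P = NP, when recourse outcomes are exact counterfactuals, that is, when every $\xi_a$ is a point mass.

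**Proposition 2 (Hardness for Exact Counterfactuals).** *Let $|\mathcal W|=4$ and $\gamma=3$. Given retest distributions generated by a model with point-mass types and $\gamma_0<\gamma$, it is NP-hard to distinguish $\Theta_\gamma=\{0\}$ from $\Theta_\gamma=[0,1]$.*

### 3.5 Inference Under Post-Recourse Stability – One Follow-Up

We now return to the setting of PWB: a Markovian model under PRS, with no selection on latent variables. Here the original attempt can serve as one of the two follow-ups. Let all variables be finite, and define
$$\xi_i(\mathrm{pa}_i,v_i)=P\big(f_i(\mathrm{pa}_i,U_i)=v_i\mid\text{fixed part of }U_i\big),\qquad\mu_i=E\xi_i,\qquad M_i=E[\xi_i\otimes\xi_i].$$
The matrix $M_i$ is indexed by the $N_i$ pairs $(\mathrm{pa}_i,v_i)$. Let $D=\mathrm{de}(R)\setminus R$. For every $v^*$ that equals $r$ on $R$ and equals $v$ outside $D\cup R$, independence across nodes gives
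$$P(V_r^*=v^*\mid V=v)=\prod_{i\in D}\frac{M_i(\mathrm{pa}_i,v_i;\,\mathrm{pa}_i^*,v_i^*)}{\mu_i(\mathrm{pa}_i,v_i)}.\tag{4}$$

Say that $(v,r)$ *uses* an entry of $M_i$ if that entry appears in Eq. (4) for some $v^*$. The data are $P(V)$ and the laws (4) for an arbitrary collection of tested pairs, for instance all rejected records under a few actions.

Let $\mathcal C_i$ be the set of matrices $\mu_i\otimes\mu_i+\Sigma$ that agree with $M_i$ on all entries used by tested pairs. Here $\Sigma$ must be positive semidefinite, have diagonal entries at most 1, and annihilate the indicator vector of each parent configuration.

**Theorem 3 (Recourse Learning Under PRS).** *Suppose that $\xi_i\ge c>0$ almost surely for all $i$.*

*(a) The law of $V_r^*$ given $V=v$ is identified among Markovian PRS models if and only if, for each $i\in D$, all matrices in $\mathcal C_i$ agree on the entries used by $(v,r)$.*

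*(b) The range of any linear functional over $\mathcal C_i$ contains its identified set, and is at most $4c^{-2}\log(2N_i)$ times as long.*

## 4 Worked Examples

**Example 2 (Pass/Fail Outcomes).** Let $K=1$, $A_0=\{a\}$ and $A_1=\{a,a^*\}$. Let $p_a,p_{a^*}$ be an individual's pass probabilities, assumed non-constant in cohort 1. Def. 7 is then a least squares problem, with value
$$\Delta=\mathrm{sd}_{\nu_1}(p_{a^*})\sqrt{1-\mathrm{corr}_{\nu_1}^2(p_a,p_{a^*})}.$$
This correlation is Spearman's correlation corrected for attenuation. ∎

Call the design *connected* if there are cohorts $k_0=0,k_1,\dots,k_J$ whose consecutive menus intersect, with $a^*\in A_{k_J}$.

**Proposition 3 (Vanishing Distance).** *In a connected design, each of the following implies $\Delta=0$.*

*(a) (Constant copula.) The outcome is real with continuous, strictly increasing distribution functions. In each cohort, the copula of $(W,W')$ given $(A,A')$ does not depend on $(A,A')$.*

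*(b) (Completeness.) For each $k$ and $a\in A_k$, the variables $\int h\,d\xi_a$ with $h$ bounded are dense in $L^2(\nu_k)$.*

*(c) (Analytic response.) Each menu consists of the rational points of an open interval, however short. On that interval, the individual success probability extends to a real-analytic $L^2(\nu_k)$-valued function of the action.*

The analyst does not have to assume any of these conditions. If one of them is true, every model in $\mathfrak M_\gamma$ that fits the data gives the same answer. Case (a) is the retest analogue of the constant-copula model of PWB. Case (c) needs only pass/fail outcomes.

**Example 3 (Exam Repetition continued).** Let the mark under $a$ hours be $W=a+2U_1-U_2+U_3$, with a pass at $W\ge1$. Ability $U_1$ is fixed, while $U_2,U_3$ are redrawn standard normals. Ability may have a different law in each cohort, subject to Def. 4. Let $A_k=\{k,k+1\}$ with equal probabilities, and let $a^*=K+1$.

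Put $h_j(a,w)=\mathbb 1(a=j,\ w\ge j-K)$. Then $h_{K+1}=f^*$, and $\xi(h_j)$ does not depend on $j$. The decomposition $f_0=h_1$, $f_k=h_{k+1}-h_k$ shows that $\Delta=0$. So $\theta$ is the fraction of cohort 0 that reaches the mark $1-K$ under one hour.

With $n$ participants per cohort, Eq. (3) and $w_k=(Kn)^{-1/4}$ give an interval of expected length $O(K^{3/4}n^{-1/4})$. It keeps its coverage if the additive model is wrong. ∎

## 5 Conclusion

We characterized what recourse data on tested actions reveal about untested ones. Under hidden confounding and self-selection, the recourse distance governs both identification (Thm. 1) and statistical precision (Thm. 2). Under the assumptions of PWB, with finite variables, the problem reduces to semidefinite completion (Thm. 3). In both cases the converse rests on the resampling of latent variables.

The results have limits. The widths in Thms. 1 and 2 are determined only up to constants, and the lower bounds require regularity. The target concerns participants, and the two follow-ups must be free of carry-over. We have not evaluated the method on real data.

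## References

- Agarwal, A., Shah, D., Shen, D. (2020). Synthetic interventions. arXiv:2006.07691.
- Avasarala, S., Gupta, V., Jabbari, S., Salehkaleybar, S., Ziani, J. (2026). The role of causality in algorithmic recourse. arXiv:2607.28497.
- Cai, T. T., Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Annals of Statistics* 32.
- Canay, I., Santos, A., Shaikh, A. (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica* 81.
- Chernozhukov, V., Cinelli, C., Newey, W., Sharma, A., Syrgkanis, V. (2022). Long story short: omitted variable bias in causal machine learning. arXiv:2112.13398.
- Chernozhukov, V., Hansen, C. (2005). An IV model of quantile treatment effects. *Econometrica* 73.
- Delaigle, A., Hall, P., Huang, W., Kneip, A. (2021). Estimating the covariance of fragmented and other related types of functional data. *JASA* 116.
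- Descary, M.-H., Panaretos, V. M. (2019). Recovering covariance from functional fragments. *Biometrika* 106.
- Donoho, D. L., Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19.
- Garey, M. R., Johnson, D. S., Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science* 1.
- Grone, R., Johnson, C. R., Sá, E. M., Wolkowicz, H. (1984). Positive definite completions of partial Hermitian matrices. *Linear Algebra and its Applications* 58.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.
- Huang, M. (2024). Sensitivity analysis for the generalization of experimental results. *JRSS A* 187.
- Karimi, A.-H., von Kügelgen, J., Schölkopf, B., Valera, I. (2020). Algorithmic recourse under imperfect causal knowledge: a probabilistic approach. *NeurIPS*.
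- Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Annals of Statistics* 17.
- Li, M. A., Sinnott, J., Kohandel, M., Karimi, A.-H. (2026). Robust recourse under causal graph ambiguity. arXiv:2611.34723.
- Lord, F. M. (1980). *Applications of Item Response Theory to Practical Testing Problems*. Erlbaum.
- Miao, W., Geng, Z., Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.
- Nemirovski, A., Roos, C., Terlaky, T. (1999). On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming* 86.
- Plečko, D., Wang, C., Bareinboim, E. (2026). Causal algorithmic recourse: foundations and methods. arXiv:2605.11373.
- Spearman, C. (1904). The proof and measurement of association between two things. *American Journal of Psychology* 15.
- Ustun, B., Spangher, A., Liu, Y. (2019). Actionable recourse in linear classification. *Conference on Fairness, Accountability, and Transparency*.
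- Wachter, S., Mittelstadt, B., Russell, C. (2017). Counterfactual explanations without opening the black box. *Harvard Journal of Law & Technology* 31.
- Waghmare, K. G., Panaretos, V. M. (2022). The completion of covariance kernels. *Annals of Statistics* 50.

## Appendix A: Upper Bounds – Thms. 1 and 2

**Upper bound in Thm. 1.** Let $\varrho_k=d\nu_0/d\nu_k$. For any score $f$,
$$|m_0(f)-m_k(f)|=|\mathrm{Cov}_{\nu_k}(\varrho_k,\xi(f))|\le\gamma\sigma_k(f).\tag{5}$$
For a decomposition $f^*=\sum_kf_k$, this gives
$$\Big|\theta-\sum_{k\ge0}m_k(f_k)\Big|\le\gamma\sum_{k\ge1}\sigma_k(f_k).$$
By Eq. (1), both sums are the same in all models with the given data. Taking the infimum yields $|\Theta_\gamma|\le2\gamma\Delta$.

For Eq. (2), note that $p(V)-\tilde p(V)=\sum_{k\ge1}E[\xi(f_k)-m_k(f_k)\mid V]$. Apply Jensen's inequality and the bound
$$E_{\nu_k}\big[\varrho_k\,|\xi(f_k)-m_k(f_k)|\big]\le\sqrt{1+\gamma^2}\,\sigma_k(f_k).\qquad∎$$

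**Thm. 2(a).** In cohort $k$, the variables $Z,Z'$ are i.i.d. given $\xi$, with $E[Z\mid\xi]=\xi(f_k)-c_k$ and $E[Z^2\mid\xi]\le u_k$. With Eq. (3), the last inequality holds for every type. Hence
$$E\hat\theta=\sum_km_k(f_k),\qquad\mathrm{Var}\,\hat\theta\le s_1^2,\qquad ES_k=\sigma_k^2(f_k).$$

The statistic $S_k$ is a U-statistic with kernel $\frac12(Z_1-Z_2)(Z_1'-Z_2')$. Each product $Z_iZ_j'$ has $L^2$ norm at most $u_k$, so the kernel has norm at most $2u_k$. A U-statistic of order two has variance at most $2/n_k$ times that of its kernel (Hoeffding, 1948). Therefore
$$\mathrm{Var}\,S_k\le8u_k^2/n_k,\qquad\mathrm{Var}\,\hat b\le s_2^2.\tag{6}$$

We have $|\xi(g)|\le2\kappa\|g\|_{L^1}$ and $\sigma\le\frac12(w+\sigma^2/w)$. Together with Eq. (5), these give
$$|\theta-E\hat\theta|\le2\kappa\|g\|_{L^1}+E\hat b.$$
Chebyshev's inequality for $\hat\theta$ and for $\hat b$, each at level $\alpha/2$, proves coverage. Since $E\max(\hat b,0)\le E\hat b+s_2$, the expected length is at most
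$$C\big(\kappa\|g\|_{L^1}+E\hat b+s_1+s_2\big).\qquad∎\tag{7}$$

**Upper bound in Thm. 2(b).** Fix a decomposition. For $k\ge1$, write $\sigma_k=\sigma_k(f_k)$ and $t_k=n_k^{-1/4}\|f_k\|_k$, and let $T=(\sum_kt_k^{4/3})^{3/4}$. For cohorts with $t_k>0$, choose
$$w_k=\sigma_k+t_k^{4/3}T^{-1/3}.$$
Then $E\hat b\le\gamma\sum_k\sigma_k+\gamma T/2$. Also $\sum_kt_k^4/w_k^2\le T^{2/3}\sum_kt_k^{4/3}=T^2$, so $s_2\le\sqrt8\,\gamma\kappa T$. Finally $\sum_kt_k^2\le T^2$, so $s_1\le\sqrt{2\kappa}\,(n_0^{-1/2}\|f_0\|_0+T)$. Substitute into Eq. (7) and take the infimum over decompositions. ∎

**Thm. 2(c).** Choose a $\|\cdot\|_k$-orthonormal basis of the centered scores in $\mathcal F_k$, identifying scores that agree almost everywhere. From the pilot sample, form the sample cross-covariance matrix in Eq. (1). Symmetrize it and project it onto the positive semidefinite cone. Neither step increases the Frobenius error.

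Let $\tilde\sigma_k$ be the resulting seminorm. The argument for Eq. (6) bounds the variance of each original entry by $32\kappa^2/n_k$. Using $|x-y|\le|x^2-y^2|^{1/2}$ for $x,y\ge0$, we obtain a random $\rho\ge0$ with
$$|\tilde\sigma_k(f)-\sigma_k(f)|\le\rho\,n_k^{-1/4}\|f\|_k\quad(k\ge1,\ f\in\mathcal F_k),\qquad E\rho^4\le32\kappa^2KN^2.$$

Set $w_k=\tilde\sigma_k(f_k)+t_k$, and choose the decomposition minimizing
$$H=\kappa\|g\|_{L^1}+n_0^{-1/2}\|f_0\|_0+\sum_{k\ge1}w_k.$$
This is a second-order cone program. Since $\sum_kt_k\le K^{1/4}T$, its value is at most $(1+\rho)K^{1/4}\Delta_n$.

For the chosen decomposition, $t_k\le w_k$ and $\sigma_k\le(1+\rho)w_k$. By Eq. (7), the expected length given the pilot sample is at most $C(1+\rho)^2H$. Taking expectations gives
$$CK^{1/4}\,E(1+\rho)^3\,\Delta_n\le C'KN^{3/2}\Delta_n.\qquad∎$$

## Appendix B: Lower Bounds – Thms. 1 and 2

### B.1 Setting and Notation

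Fix a $\kappa$-regular model with $\gamma_0<\gamma$, and put $\tau=1/(5\kappa^2)$. We identify types with jointly measurable densities $\xi(a,w)$. Call a function $d(a,w)$ *centered* if $\int d(a,\cdot)\,d\lambda_a=0$ for every $a$. Write
$$\langle f,d\rangle=\sum_a\int f(a,w)\,d(a,w)\,\lambda_a(dw),\qquad\Lambda_k(a,dw)=\pi_k(a)\lambda_a(dw).$$
The law $P_k$ has density $E_{\nu_k}[\xi\otimes\xi]\ge\kappa^{-2}$ with respect to $\Lambda_k\otimes\Lambda_k$.

We treat Thm. 1 as the case where all $n_k=\infty$, so that the two sample-size terms in Def. 8 vanish. In that case $\Delta_n=\Delta$. Indeed, $g$ can be split by action among the menus, and $\sigma_k(h)\le\kappa\|h\|_{L^1}$ shows that absorbing its pieces into the $f_k$ does not increase the cost.

### B.2 Main Argument

Lem. 1 below supplies a centered function $d$ with $|d|\le\kappa$ and $\langle f^*,d\rangle=\Delta_n$. For each $k\ge1$, it also supplies a splitting $d=d_k+e_k$ into centered functions with $|d_k|\le\kappa$ and $|e_k|\le2\kappa$. Lem. 2 then gives a law $\nu_k^\circ$ with the same mean as $\nu_k$ and with covariance smaller by $\tau^2d_k\otimes d_k$.

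*Construction.* Let $\mathsf S$ be the Markov kernel that replaces $\xi$ by $\xi+\tau d$ with probability $\epsilon/8$, and otherwise keeps it. Let $\nu_k^\sharp$ be the law of
$$\xi+\tau(\iota_1d_k+\iota_2e_k),$$
where $\xi\sim\nu_k$ and $\iota_1,\iota_2$ are independent uniform signs. These shifts are centered and bounded by $3\kappa\tau<1/\kappa$, so they produce probability densities bounded by $2\kappa$. Define
$$\nu_0'=\nu_0\mathsf S,\qquad\nu_k'=(1-\epsilon)\nu_k+\frac\epsilon2\nu_k^\sharp+\frac\epsilon2\nu_k^\circ\quad(k\ge1).$$
The target changes by
$$\theta'-\theta=\frac{\epsilon\tau}8\Delta_n=\frac{\epsilon\,\Delta_n}{40\kappa^2}.\tag{8}$$

*Overlap.* Both signs are positive with probability $1/4$, and the shift is then $\tau d$. Hence $\nu_k'$ dominates $(1-\epsilon)\nu_k$ plus $\epsilon/8$ times the law of $\xi+\tau d$ under $\nu_k$. In particular, $\nu_k'\ge(1-\epsilon)\,\nu_k\mathsf S$. By data processing,
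$$1+\chi^2(\nu_0'\|\nu_k')\le\frac{1+\chi^2(\nu_0\mathsf S\,\|\,\nu_k\mathsf S)}{1-\epsilon}\le\frac{1+\gamma_0^2}{1-\epsilon}=1+\gamma^2.$$
So $\nu'\in\mathfrak M_{\gamma,\kappa}$.

*Observed laws.* For $k\ge1$, the terms $\pm\tau^2d_k\otimes d_k$ from $\nu_k^\sharp$ and $\nu_k^\circ$ cancel. The density of $P_k'-P_k$ is therefore $\frac\epsilon2\tau^2e_k\otimes e_k$. With $\mu=E_{\nu_0}\xi$, the density of $P_0'-P_0$ is
$$\frac\epsilon8\big[\tau(\mu\otimes d+d\otimes\mu)+\tau^2d\otimes d\big],$$
whose $L^2$ norm is at most $\frac38\kappa\tau\|d\|_{L^2(\Lambda_0)}$. Since the true densities are at least $\kappa^{-2}$,
$$\chi^2(P_0'\|P_0)\le\frac9{1600}\|d\|^2_{L^2(\Lambda_0)},\qquad\chi^2(P_k'\|P_k)\le\frac1{2500}\|e_k\|^4_{L^2(\Lambda_k)}.$$

*Conclusion for Thm. 1.* When all $n_k=\infty$, Lem. 1 makes these norms zero, so $\nu'$ generates the same data as $\nu$. Replacing $d,d_k,e_k$ by their negatives moves the target by the same amount in the other direction. By Eq. (8), $|\Theta_\gamma|\ge\epsilon\Delta/(20\kappa^2)$.

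*Conclusion for Thm. 2(b).* Kullback–Leibler divergence is additive over participants and bounded by $\chi^2$. By Lem. 1, its total is at most $9/1600+1/2500<0.01$. By Pinsker's inequality, the two sample laws are within $0.08$ in total variation. Under $\nu$, a valid interval thus contains both $\theta$ and $\theta'$ with probability at least $1-2\alpha-0.08>1/3$. Eq. (8) gives the bound. ∎

**Lemma 1 (Dual Direction).** *There is a centered $d$ with $|d|\le\kappa$ and $\langle f^*,d\rangle=\Delta_n$, and there are $r_k\in L^2(\nu_k)$ with $Er_k=0$ and $Er_k^2\le1$, such that $d_k=E_{\nu_k}[r_k\xi]$ and $e_k=d-d_k$ satisfy*
$$n_0\|d\|^2_{L^2(\Lambda_0)}\le1,\qquad\sum_{k\ge1}n_k\|e_k\|^4_{L^2(\Lambda_k)}\le1.$$
*If all $n_k=\infty$, these norms are zero. Each $d_k$ is centered and satisfies $|d_k|\le\kappa$.*

*Proof.* Let $\mathsf p(f)$ be the infimum in Def. 8 with $f$ in place of $f^*$. This is a seminorm on scores. By the Hahn–Banach theorem, there is a linear functional $\ell$ with $\ell(f^*)=\Delta_n$ and $|\ell|\le\mathsf p$.

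Since $\mathsf p\le\kappa\|\cdot\|_{L^1}$, we have $\ell=\langle\cdot,d\rangle$ for some $d$ with $|d|\le\kappa$. The indicator of a single action lies in some $\mathcal F_k$, where both $\sigma_k$ and $\|\cdot\|_k$ vanish on it. So $d$ is centered.

On $\mathcal F_0$ we have $|\langle f,d\rangle|\le n_0^{-1/2}\|f\|_0$. Taking $f=\pi_0d$, restricted to finite sets of actions increasing to $A_0$, gives the first bound.

On $\bigoplus_{k\ge1}\mathcal F_k$, the functional $(f_k)\mapsto\sum_k\ell(f_k)$ is bounded by the sum of the two seminorms
$$\mathsf p_1=\sum_k\sigma_k(f_k),\qquad\mathsf p_2=\Big(\sum_k\big(n_k^{-1/4}\|f_k\|_k\big)^{4/3}\Big)^{3/4}.$$
Extend it by Hahn–Banach from the diagonal of the product of two copies of this space. This writes it as $\ell_1+\ell_2$ with $|\ell_j|\le\mathsf p_j$.

The restriction of $\ell_1$ to $\mathcal F_k$ is a functional of norm at most 1 in the variable $\xi(f)-m_k(f)\in L^2(\nu_k)$. By the Riesz theorem it equals $E[r_k\xi(f)]=\langle f,d_k\rangle$, with $r_k$ as stated. The function $d_k$ is defined for all actions. It is centered because $Er_k=0$, and $|d_k|\le\kappa E|r_k|\le\kappa$.

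It follows that $\ell_2=\sum_k\langle f_k,e_k\rangle$. If all $n_k=\infty$, then $\ell_2=0$, so $e_k=0$ almost everywhere on $A_k$. Otherwise, restrict each $e_k$ to a finite subset of $A_k$, and let $x_k$ be the $L^2(\Lambda_k)$ norm of the restriction. Take $f_k=n_kx_k^2\,\pi_ke_k$ on that subset. The inequality $\ell_2\le\mathsf p_2$ reads
$$\sum_kn_kx_k^4\le\Big(\sum_kn_kx_k^4\Big)^{3/4}.$$
So the sum is at most 1, and we let the subsets increase. ∎

The natural way to remove variance along $d_k$ is to subtract a multiple of $r_kd_k$ from each type. Since $r_k$ may be unbounded, this can make densities negative. The next lemma repairs the construction without changing its first two moments, and is the reason the constants are dimension-free.

**Lemma 2 (Variance Removal).** *Let $\xi$ be a random type with densities in $[1/\kappa,\kappa]$, mean $\mu$ and covariance $\Sigma$. Let $Er=0$, $Er^2\le1$ and $d=E[r\xi]$. There is a random type with densities in $[0,2\kappa]$, mean $\mu$ and covariance $\Sigma-\tau^2d\otimes d$.*

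*Proof.* Choose $\eta\in(0,\tau^2]$ with $2\eta-\eta^2Er^2=\tau^2$, and let $\zeta=\xi-\mu-\eta rd$. Every realization of $\zeta$ is centered, and
$$E\zeta=0,\qquad E[\zeta\otimes\zeta]=\Sigma-\tau^2d\otimes d.$$

Let $B=\{2\kappa^2\eta|r|>1\}$ and $\delta=3\kappa^3\eta\le3/(25\kappa)$. Outside $B$, the function $\mu+\zeta$ is within $1/(2\kappa)$ of $\xi$. On $B$, uniformly in $(a,w)$,
$$|\zeta|\le\kappa+\kappa\eta|r|\le\delta|r|.$$
In particular, $b=E[\zeta\mathbb 1_B]$ satisfies $|b|\le\delta$.

Let $\beta=E[r^2\mathbb 1_B]\le1$. Let $\zeta^\dagger$ have the law of $\sqrt\beta\,\zeta/|r|$ under the probability measure with density $r^2\mathbb 1_B/\beta$. If $\beta=0$, set $\zeta^\dagger=0$. Then
$$|\zeta^\dagger|\le\delta,\qquad E[\zeta^\dagger\otimes\zeta^\dagger]=E[\zeta\otimes\zeta\,\mathbb 1_B].$$

Take $(\xi,r)$, $\zeta^\dagger$ and two uniform signs $\iota_1,\iota_2$ to be mutually independent. Define
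$$\xi^\circ=\mu+(\zeta\mathbb 1_{B^c}+b)+\iota_1b+\iota_2\zeta^\dagger.$$
The three random terms are independent and have mean zero. Their covariances are
$$E[\zeta\otimes\zeta\,\mathbb 1_{B^c}]-b\otimes b,\qquad b\otimes b,\qquad E[\zeta\otimes\zeta\,\mathbb 1_B],$$
which sum to $\Sigma-\tau^2d\otimes d$. All three terms are centered, so $\xi^\circ(a,\cdot)$ integrates to one. Finally,
$$0<\frac1{2\kappa}-3\delta\le\xi^\circ\le\kappa+\frac1{2\kappa}+3\delta\le2\kappa.\qquad∎$$

## Appendix C: Remaining Proofs

**Prop. 1.** Let $d(a,w)=\mathbb 1(a=a^*)(\widehat Y(a,w)-q)/\kappa$. This function is centered, and $\xi\pm d$ are types. In each cohort $k\ge1$, add $d$ or $-d$ to the type, each with probability $\epsilon/2$. In cohort 0, add $d$ with probability $\epsilon/2$.

Mean types are unchanged on every menu, so the law of a single follow-up is unchanged. The overlap argument of Sec. B.2 applies with $\epsilon/2$ in place of $\epsilon/8$. The target increases by $\epsilon q(1-q)/(2\kappa)$, and using $-d$ in cohort 0 decreases it by the same amount. ∎

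**Cor. 1.** Let $\mathcal N$ be the subspace in the statement. If $f^*\in\mathcal N$, some decomposition has cost zero. Conversely, in finite dimension $\sigma_k(f)$ is at least a positive constant times the distance from $f\in\mathcal F_k$ to the null space of $\sigma_k$ in $\mathcal F_k$. So $\Delta$ is at least a positive constant times $\mathrm{dist}(f^*,\mathcal N)$.

By Thm. 2(b), it remains to find the order of $\Delta_n$. We always have $\Delta\le\Delta_n\le\kappa$, which settles the third case. If $a^*\in A_0$, taking $f_0=f^*$ gives $\Delta_n=O(n^{-1/2})$. If $\Delta=0$, a decomposition of cost zero gives $\Delta_n=O(n^{-1/4})$.

For the lower bounds, restrict any decomposition to the action $a^*$, center it, and take $L^1(\lambda_{a^*})$ norms. This gives
$$2q(1-q)\le2\|g\|_{L^1}+\sum_{k:\,a^*\in A_k}\|f_k\|_k.$$
So $\Delta_n\gtrsim n^{-1/2}$ always. When $a^*\notin A_0$, the term $k=0$ is absent and $\Delta_n\gtrsim n^{-1/4}$. ∎

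**Prop. 2.** We reduce from 3-colourability of connected graphs, which is NP-complete (Garey et al., 1976). The actions are the vertices, together with one extra action that always yields 0 and forms the menu of cohort 0. Let $\mathcal W=\{0,1,2,3\}$, let success mean $w\ne0$, and let $a^*$ be any vertex.

Each edge is a cohort whose menu is its two endpoints. In its data, repeating an action repeats the outcome. The outcomes at the two endpoints are uniform over seven *allowed* pairs: $(0,0)$ and the six pairs of distinct colours from $\{1,2,3\}$.

Call a labelling of the vertices admissible if every edge carries an allowed pair. By connectivity, an admissible labelling is either identically zero or a proper 3-colouring.

Given an admissible labelling, let $\nu_0$ be the point mass at the corresponding type. For each edge, overwrite the labels of its endpoints by a uniform allowed pair to obtain that cohort's law. This model generates the data and has $\chi^2=6<\gamma^2$. Hence $0\in\Theta_\gamma$ always, and $\Theta_\gamma=[0,1]$ if the graph is 3-colourable.

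Conversely, take any model in $\mathfrak M_\gamma$ that fits the data. In an edge cohort, agreement of repeats gives $E\sum_w\xi_a(\{w\})^2=1$ at both endpoints. So types are almost surely point masses there, at an allowed pair. Since $\nu_0\ll\nu_k$ for every edge, $\nu_0$ is concentrated on admissible labellings. If the graph has no 3-colouring, then $\theta=0$. ∎

**Thm. 3.** All probabilities in Eq. (4) are positive. Each factor is the conditional probability of $v_i^*$ given $v$ and the preceding coordinates of $v^*$ in topological order. So, given $P(V)$, knowing the law (4) is equivalent to knowing the entries that $(v,r)$ uses. Every model that fits the data therefore has its $i$th matrix in $\mathcal C_i$. This proves sufficiency in (a) and containment in (b).

Now take $M'=\mu_i\otimes\mu_i+\Sigma'\in\mathcal C_i$, and let $G\sim N(0,\Sigma')$. Since $Ee^{G_j^2/4}\le\sqrt2$, Jensen's inequality gives
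$$s^2:=E\|G\|_\infty^2\le4\log(\sqrt2N_i).$$
Let $\zeta$ have the law of $sG/\|G\|_\infty$ under the measure with density $\|G\|_\infty^2/s^2$, with $\zeta=0$ if $s=0$. Then $\zeta$ is symmetric, has covariance $\Sigma'$, satisfies $\|\zeta\|_\infty\le s$, and sums to zero over each parent configuration. This is the logarithmic rounding bound of Nemirovski et al. (1999), in moment form.

Put $\eta=c^2/(4\log(2N_i))$. With $\zeta$ independent of $\xi_i$, define
$$\xi_i'=\mu_i+\sqrt{1-\eta}\,(\xi_i-\mu_i)+\sqrt\eta\,\zeta.$$
The first two terms sum to at least $c$, and the last has absolute value less than $c$. So $\xi_i'$ is a positive conditional probability table. Use it as the fixed part at node $i$, with a uniform redrawn part, and leave the other nodes unchanged.

This Markovian PRS model has matrix $(1-\eta)M_i+\eta M'$ at node $i$ and generates the same data. The identified set of matrices thus contains $(1-\eta)M_i+\eta\,\mathcal C_i$, which proves (b). If $M'$ differs from $M_i$ on an entry used by $(v,r)$, the law (4) changes, which proves necessity in (a). ∎

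**Prop. 3.** Put $h_{J+1}=f^*$. Choose scores $h_J,\dots,h_1$ in this order, with $h_j$ supported on $A_{k_{j-1}}\cap A_{k_j}$. Since $f^*=h_1+\sum_{j=1}^J(h_{j+1}-h_j)$,
$$\Delta\le\sum_{j=1}^J\sigma_{k_j}(h_{j+1}-h_j).$$
It suffices to make each term arbitrarily small.

(a) Let $F_a$ be the distribution function of the outcome under $a$ in cohort $k_j$. By induction, $h_{j+1}$ is supported on one action $a'$, where it equals $\psi\circ F_{a'}$ for a bounded $\psi$. Let $h_j$ equal $\psi\circ F_a$ on one shared action $a$. The constant copula makes $E\xi(h_j)^2$, $E\xi(h_{j+1})^2$ and $E[\xi(h_j)\xi(h_{j+1})]$ equal. Hence $\xi(h_{j+1}-h_j)=0$ almost surely.

(b) Approximate $\xi(h_{j+1})$ in $L^2(\nu_{k_j})$ using one shared action.

(c) Let $p_a$ be the individual success probability. Suppose $r\in L^2(\nu_{k_j})$ is orthogonal to $p_a$ for all shared actions. Then the analytic function $a\mapsto E[rp_a]$ vanishes on an open interval, and hence on the whole menu. So the shared $p_a$ span a dense subspace of the span of $\{p_a:a\in A_{k_j}\}$. Choose each $h_j$ as a finite linear combination of success indicators. ∎
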